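\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diam}{diam}

\title{Wassmap on Pixels:\\ The Exact Discretization Error of the Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

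\begin{abstract}
Wassmap embeds a collection of images by applying multidimensional scaling to their Wasserstein distances. Its recovery theory concerns measures that are deformed exactly, whereas a camera records the mass in each cell of a fixed grid. We determine the effect of this imaging operator. For bounded densities of bounded variation and pixels of width $h$, we show that the squared Wasserstein distance is accurate to $O(h^2)$, and so is the Wassmap embedding of a Euclidean image manifold. Our main theorem identifies the coefficient of $h^2$ on nonresonant grids. It involves an arithmetic function of the Jacobian $A$ of the optimal map: the least second moment of a probability measure that tiles with both the lattice $A^{1/2}\Z^m$ and its dual. The optimal map may be discontinuous, and the supports need not be convex or connected. We evaluate the error on translation and dilation manifolds and show that rotating the grid can reverse its sign.
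\end{abstract}

\section{Introduction}

A family of images often depends on a few parameters, such as the position or size of an object. Hamm, Henscheid, and Kang \cite{HHK} proposed to find these parameters by viewing images as probability measures and embedding their pairwise Wasserstein distances in Euclidean space. They called the algorithm Wassmap and proved that it is exact on translation and dilation manifolds. In their model, data arise by applying an imaging operator to an underlying function, and they left the effect of that operator as an open problem. This paper treats the most common imaging operator, integration over pixels.

\subsection{Challenges in passing from measures to pixels}

The discrete recovery results of \cite{HHK} apply when the atoms of a discrete measure move with the deformation. Pixels do not move: an object slides across a fixed grid, and only the weights change. The linear program solved in practice therefore compares two measures on the same lattice, and its solution is usually not the rounding of the continuous optimal plan.

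The triangle inequality bounds the resulting error by a multiple of the pixel width $h$. Two obstacles stand in the way of finding the true error. First, optimal maps between images are often discontinuous, even for smooth densities, so a uniform Taylor expansion is unavailable. Second, even a linear map sends the grid to a different lattice. The linear program must match the two lattices at the scale of single pixels, and the cost of doing so depends on their arithmetic.

\subsection{Pixel images in Wasserstein space}

Throughout, $m\geq2$. An \emph{image} is a compactly supported probability measure $\mu=f\,dx$ on $\R^m$ with $f\in BV(\R^m)\cap L_\infty(\R^m)$. This includes the normalized indicator function of any bounded set of finite perimeter and positive volume. We put $\|f\|=\|f\|_\infty+|Df|(\R^m)$.

Let $Q=[-\frac12,\frac12)^m$ and $0<h\leq1$. The \emph{grid} is $h(\Z^m+o_h)$, where the offset $o_h\in Q$ may depend on $h$ in any way. The \emph{pixel} of a grid point $p$ is $p+hQ$, and $r_h(x)$ is the grid point whose pixel contains $x$. The recorded image is
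\[
\mu_h=(r_h)_\#\mu=\sum_p\mu(p+hQ)\,\delta_p .
\]
We study $W_2^2(\mu_h,\nu_h)-W_2^2(\mu,\nu)$ for two images $\mu=f\,dx$ and $\nu=g\,dy$.

\subsection{Main results}

Here is an informal summary. Let $\nabla\varphi$ be the optimal map from $\mu$ to $\nu$, let $A$ be its Jacobian matrix, and let $\nabla\psi$ be the inverse map.

\begin{itemize}
\item On a nonresonant grid, and provided that the singularities of the maps do not run along edges of the images,
\[
W_2^2(\mu_h,\nu_h)=W_2^2(\mu,\nu)+h^2\Big(\frac m6-\frac1{12}\int f\,d\Delta\varphi-\frac1{12}\int g\,d\Delta\psi+\int w(A)\,d\mu\Big)+o(h^2).
\]
Here $w(A)$ is the least value of $\E|Z|^2$ over random vectors $Z$ that are uniform both modulo $A^{1/2}\Z^m$ and modulo $A^{-1/2}\Z^m$. This is our main result (Theorem~\ref{thm:main}). For continuous images it applies to almost every orientation of the grid, unless $A$ is a rational multiple of the identity on a set of positive mass.
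\item For all images and all grids, the error is $O(h^2)$ in the squared distance and $O(h)$ in $L_1$ for the optimal map (Theorem~\ref{thm:uniform}).
\item Wassmap recovers any Euclidean family of images from its pixels with error $O(h^2)$. Under the hypotheses of the main result we identify the leading term (Theorem~\ref{thm:wassmap}).
\item If $C^2$ densities are sampled at grid points instead, the coefficient of $h^2$ is exactly $\int w(A)\,d\mu$, which is positive (Corollary~\ref{cor:point}).
\end{itemize}

Section~\ref{sec:basics} collects background. Section~\ref{sec:theory} states the theorems and proves the uniform bounds, and Section~\ref{sec:lattice} proves the exact formula. Sections~\ref{sec:examples} and~\ref{sec:comp} contain examples and computational consequences.

\subsection{Prior art}

Cloninger et al.\ \cite{CHKM} prove guarantees for a linearized Wassmap computed from random samples. Lager, Mordant, and Moscovich \cite{LMM} study additive noise on a fixed pixel grid.

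For discretized optimal transport, Berman \cite{Ber} and Li and Nochetto \cite{LN} obtain $L_2$ errors of order $h^{1/2}$ when the optimal map is regular, and \cite{Ber} gives smaller exponents without that assumption. Their discretizations are more general than ours. Chizat et al.\ \cite{Chi} bound the grid error for entropic transport. The closest work is that of Jacobs and Phillips \cite{JP}, who bound the error of the same pixel operator for H\"older densities by using global regularity of the optimal map. These results are upper bounds. We know of no earlier determination of the leading term for general pairs of densities in dimension $m\geq2$, even smooth ones. Theorem~\ref{thm:main} is an analogue for grids of the exact asymptotics in quantization \cite{Zad} and random matching \cite{AST}.

Several ingredients have a history. The terms with coefficient $1/12$ are a form of Sheppard's correction for grouped data \cite{She}. Reduction to convex test functions by duality is used in \cite{Chi}. Second-order expansion of the duality gap is a standard tool for regularized transport \cite{CPT,CGN}. We localize by the blow-up method \cite{FM}, and repairing marginals by a small flow is familiar from homogenization; see \cite{GKMP}. Sets and functions that tile with several lattices arose from the Steinhaus problem \cite{KP,GK}, where one studies existence and the size of the support. For one lattice, the same condition appears in the theory of dither \cite{Sch}. What is new here is that a two-lattice tiling problem governs the pixel error, and that this persists in the presence of singularities.

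\section{Basics of Optimal Maps and Convex Functions}\label{sec:basics}

We write $\Ball(z,r)$ for a closed ball, $\avg_E$ for the Lebesgue average over $E$, and $\widehat\sigma(k)=\int e^{-2\pi ik\cdot z}d\sigma$. For a cube $B$, $tB$ is the open concentric cube with $t$ times its side. Constants $C$ may change from line to line. Standard facts about $BV$ functions are taken from \cite{AFP}.

For probability measures $\alpha,\alpha'$ on $\Ball(0,L)$, Kantorovich duality \cite[Chapter 1]{San} gives
\begin{equation}\label{eq:dual}
W_2^2(\alpha,\alpha')=\max_{u,v}\int(|x|^2-2u)\,d\alpha+\int(|y|^2-2v)\,d\alpha' .
\end{equation}
The maximum is over convex $L$-Lipschitz functions on $\R^m$ with $u(x)+v(y)\geq x\cdot y$ for $x,y\in\Ball(0,L)$.

A \emph{potential} for images $(\mu,\nu)$ is a convex function $\varphi:\R^m\to\R$ with $(\nabla\varphi)_\#\mu=\nu$ whose Legendre transform $\psi$ is finite everywhere. By Brenier's theorem \cite{Bre}, one potential is
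\begin{equation}\label{eq:potential}
\varphi=u+\tfrac12\operatorname{dist}(\cdot,\Ball(0,L))^2,
\end{equation}
where $u$ is optimal in \eqref{eq:dual}. For any potential, $T=\nabla\varphi$ and $S=\nabla\psi$ are the optimal maps in the two directions, and $S\circ T=\mathrm{id}$ $\mu$-a.e. The next statement combines Alexandrov's theorem \cite[Chapter 6]{EG}, its version for inverse maps \cite[Appendix]{McC}, and Alberti's rank-one theorem \cite{Alb}.

\begin{theorem}\label{thm:structure}
Let $\varphi$ be a potential. Then $T\in BV_{\mathrm{loc}}$ and
\[
D^2\varphi=A\,dx+\xi\otimes\xi\,\Delta^s\varphi,
\]
where $\Delta^s\varphi$ is the singular part of the measure $\Delta\varphi$ and $\xi$ is a Borel field of unit vectors. At Lebesgue-a.e.\ $x$,
\[
\varphi(x+v)=\varphi(x)+T(x)\cdot v+\tfrac12v\cdot A(x)v+o(|v|^2),\qquad
\sup_{y\in\partial\varphi(x+v)}|y-T(x)-A(x)v|=o(|v|).
\]
For $\mu$-a.e.\ $x$, the matrix $A(x)$ is positive definite, and $\psi$ has the analogous expansions at $T(x)$ with matrix $A(x)^{-1}$.
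\end{theorem}

Define the \emph{gap} $G(p,q)=2(\varphi(p)+\psi(q)-p\cdot q)\geq0$, and let $\cG(\alpha,\alpha')$ be the optimal transport cost for the cost function $G$. The difference $|p-q|^2-G(p,q)$ is a function of $p$ plus a function of $q$. Hence the two costs have the same optimal plans, and since $\cG(\mu,\nu)=0$,
\begin{multline}\label{eq:split}
W_2^2(\mu_h,\nu_h)-W_2^2(\mu,\nu)\\
=\int(|x|^2-2\varphi)\,d(\mu_h-\mu)+\int(|y|^2-2\psi)\,d(\nu_h-\nu)+\cG(\mu_h,\nu_h).
\end{multline}
Put $c_A(z)=z\cdot A^{-1}z$. By Theorem~\ref{thm:structure}, for $\mu$-a.e.\ $x$,
\begin{equation}\label{eq:blowup}
h^{-2}G(x+hv,\,T(x)+hv')\longrightarrow c_{A(x)}(v'-A(x)v)\quad\text{locally uniformly in }(v,v').
\end{equation}

For convex $u$, let $\beta_u(p,x)=u(p)-u(x)-\nabla u(x)\cdot(p-x)$, which is defined for a.e.\ $x$.

\begin{lemma}\label{lem:osc}
If $B$ is a cube of side $r$ and $u$ is convex on $3B$, then
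\[
\diam\partial u(2B)\leq C_0\,r^{1-m}\Delta u(3B),
\]
where $C_0$ depends only on $m$. Hence $0\leq\beta_u(p,x)\leq Cr^{2-m}\Delta u(3B)$ for $p,x\in B$.
\end{lemma}

\begin{proof}
Convexity gives $|D^2u|\leq\Delta u$. Two applications of the Poincar\'e inequality give an affine $\ell$ with $\avg_{3B}|u-\ell|\leq Cr^{2-m}\Delta u(3B)$. By the interior gradient estimate for convex functions \cite[Section 6.3]{EG}, the Lipschitz constant of $u-\ell$ on $2B$ is at most $Cr^{-1}\avg_{3B}|u-\ell|$.
\end{proof}

\section{Wassmap on Pixel Images: Algorithm and Theory}\label{sec:theory}

Given images $\mu^1,\dots,\mu^N$ and a dimension $d$, we run Discrete Wassmap \cite{HHK} on the recorded data. As in the recovery theory of that paper, we omit the optional graph step.
\begin{enumerate}
\item Compute $(\mathbf W_h)_{ij}=W_2^2(\mu^i_h,\mu^j_h)$.
\item Form $\mathbf B_h=-\frac12\mathbf H\mathbf W_h\mathbf H$, where $\mathbf H=I-\frac1N\mathbf 1\mathbf 1^T$.
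\item By truncated eigendecomposition, find $\mathbf Z\in\R^{N\times d}$ such that $\mathbf Z\mathbf Z^T$ is a nearest positive semidefinite matrix of rank at most $d$ to $\mathbf B_h$ in Frobenius norm. Return the rows $z_1,\dots,z_N$ of $\mathbf Z$.
\end{enumerate}

\subsection{Second-order accuracy}

\begin{theorem}\label{thm:uniform}
Let $\mu,\nu$ be images supported in $\Ball(0,\rho)$ with $\|f\|,\|g\|\leq M$. Let $\pi_h$ be any optimal plan between $\mu_h$ and $\nu_h$, and let $T_h(p)$ be the mean of $q$ given $p$ under $\pi_h$. Then, with $C=C(m,\rho,M)$,
\[
|W_2^2(\mu_h,\nu_h)-W_2^2(\mu,\nu)|\leq Ch^2,\qquad \int|T_h(r_hx)-T(x)|\,d\mu(x)\leq Ch .
\]
\end{theorem}

The proof rests on a quadrature rule for convex functions. We also prove its asymptotic form, which is needed later.

A unit vector is \emph{irrational} if it is not parallel to a nonzero integer vector. A measure is \emph{transverse} if its total variation vanishes on $\{x:k\cdot x\in E\}$ for every $k\in\Z^m\setminus\{0\}$ and every Lebesgue-null Borel set $E\subset\R$. By the Riemann--Lebesgue lemma, a finite transverse measure $\sigma$ satisfies
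\begin{equation}\label{eq:RL}
\widehat\sigma(k/h)\to0\quad\text{as }h\to0,\qquad k\in\Z^m\setminus\{0\}.
\end{equation}

\begin{lemma}\label{lem:saw}
Let $F\in BV_{\mathrm{loc}}(\R^m)$.
\begin{enumerate}
\item[(i)] If the direction of the singular part $D^sF$ is irrational $|D^sF|$-a.e., then $DF$ is transverse.
\item[(ii)] If $F$ has compact support, then $|\int F(x)(r_hx-x)\,dx|\leq Ch^2|DF|(\R^m)$. If also $DF$ is transverse, the integral is $o(h^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For each $v\perp k$, the set $E'=\{k\cdot x\in E\}$ is a Lebesgue-null union of lines parallel to $v$. Slicing gives $|D_vF|(E')=0$. Thus on $E'$ the measure $DF$ is singular and parallel to $k$, so it vanishes there.

(ii) Let $\omega$ be $1$-periodic with $\omega(t)=\frac1{24}-\frac{t^2}2$ on $[-\frac12,\frac12]$. The $i$th coordinate of $r_hx-x$ is $h^2\partial_i[\omega(x_i/h-o_{h,i})]$, and integration by parts gives the bound. The Fourier series of $\omega$ converges absolutely and has no constant term, so \eqref{eq:RL} gives the last claim.
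\end{proof}

When $f$ is integrated against a singular measure, we use its values at Lebesgue points.

\begin{lemma}\label{lem:quad}
Let $\mu$ be as in Theorem~\ref{thm:uniform} and let $u:\R^m\to\R$ be convex.
\begin{enumerate}
\item[(i)] If $u$ is $L$-Lipschitz on $\Ball(0,\rho+4\sqrt m)$, then $|\int u\,d(\mu_h-\mu)|\leq C(m,\rho,M)Lh^2$.
\item[(ii)] If $Df$ and $\Delta u$ are transverse and $\Delta u$-a.e.\ point is a Lebesgue point of $f$, then
\[
h^{-2}\int u\,d(\mu_h-\mu)\to\frac1{24}\int f\,d\Delta u .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For bounded, compactly supported $F$, put $I_h(F)=h^{-2}\int\beta_u(r_hx,x)F(x)\,dx$. Then
\begin{equation}\label{eq:quad}
\int(u\circ r_h-u)F\,dx=h^2I_h(F)+\int F\,\nabla u\cdot(r_hx-x)\,dx .
\end{equation}
Applying Lemma~\ref{lem:osc} on each pixel $B$ gives
\begin{equation}\label{eq:Ih}
|I_h(F)|\leq C\sum_B\Delta u(3B)\avg_B|F|\leq C\int\avg_{\Ball(z,2\sqrt m h)}|F|\;d\Delta u(z).
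\end{equation}
The product rule gives $|D(f\partial_iu)|\leq L|Df|+\|f\|_\infty\Delta u$ near the support of $f$. Also $\Delta u(\Ball(0,\rho+3\sqrt m))\leq CL$. Now (i) follows from \eqref{eq:quad}, \eqref{eq:Ih}, and Lemma~\ref{lem:saw}.

For (ii), Lemma~\ref{lem:saw} shows that the last term of \eqref{eq:quad} is $o(h^2)$, both for $F=f$ and for $F=\chi\in C_c^\infty$. We first find the limit of $I_h(\chi)$. Expanding $\chi$ on each pixel and writing $v=u\chi$, we get
\[
\int(u\circ r_h-u)\chi\,dx=\Big(h^m\sum_pv(p)-\int v\Big)+\frac{h^2}{24}\int u\,\Delta\chi+o(h^2).
\]
We claim that the bracket is $o(h^2)$. Let $\eta$ be an even smooth mollifier supported in $Q$, and let $v^\delta$ be the mollification of $v$ at scale $\delta h$, with $0<\delta<1$. As $\eta$ is even, $|v^\delta(p)-v(p)|$ is at most $C\delta h$ times the oscillation of $\nabla v$ on the pixel $B$ of $p$. That oscillation is at most $C(h^{1-m}\Delta u(3B)+h)$. Hence replacing $v$ by $v^\delta$ changes the bracket by at most $C\delta h^2$. By Poisson summation,
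\[
\Big|h^m\sum_pv^\delta(p)-\int v\Big|\leq h^2\sum_{k\neq0}\frac{|\widehat{\Delta v}(k/h)|\,|\widehat\eta(\delta k)|}{4\pi^2|k|^2}.
\]
The finite measure $\Delta v$ is transverse, so the right side is $o(h^2)$ for fixed $\delta$. This proves the claim, and therefore $I_h(\chi)\to\frac1{24}\int\chi\,d\Delta u$.

Finally, \eqref{eq:Ih} and the Lebesgue point hypothesis give $\limsup|I_h(f-\chi)|\leq C\int|f-\chi|\,d\Delta u$. Let $\chi\to f$ in $L_1(\Delta u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Use \eqref{eq:dual} with $L=\rho+\sqrt m$ for both pairs of measures. By Lemma~\ref{lem:quad}(i), the two objectives differ by at most $Ch^2$, uniformly in $(u,v)$. This proves the first bound.

For the second, take the potential \eqref{eq:potential}. On each ball, the Lipschitz constants of $\varphi$ and $\psi$ are bounded in terms of $L$ and the radius. So \eqref{eq:split} and Lemma~\ref{lem:quad}(i) give $\int G\,d\pi_h\leq Ch^2$. Let $x$ lie in the pixel $B$ of $p$, let $e$ be the direction of $q-T(x)$, and put $x'=p+\frac h2e$. For $y'\in\partial\varphi(x')$,
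\[
\tfrac12G(p,q)\geq\varphi(p)-\varphi(x')+q\cdot(x'-p)\geq\tfrac h2(q-y')\cdot e .
\]
By Lemma~\ref{lem:osc}, $|q-T(x)|\leq h^{-1}G(p,q)+C_0h^{1-m}\Delta\varphi(3B)$. Average over $q$ given $p$, integrate in $x$, and use $\mu(B)\leq Mh^m$.
\end{proof}

\subsection{The exact error}

A probability measure is \emph{uniform modulo} a lattice $\Lambda$ if its projection to $\R^m/\Lambda$ is Haar measure. Equivalently, its Fourier transform vanishes at the nonzero points of the dual lattice.

\begin{definition}
For a symmetric positive definite matrix $A$, let
\[
w(A)=\min\Big\{\int c_A\,d\sigma:\ \sigma\text{ is uniform modulo }\Z^m\text{ and modulo }A\Z^m\Big\}.
\]
We call $A$ \emph{irrational} if $A\Z^m\cap\Z^m=\{0\}$.
\end{definition}

The substitution $Z=A^{-1/2}z$ gives the description of $w$ in the introduction. If $U,U'$ are independent and uniform on $Q$, then the law of $AU-U'$ is admissible, so $w(A)\leq\frac1{12}\tr(A+A^{-1})$. By weak compactness the minimum is attained and $w$ is lower semicontinuous.

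\begin{theorem}\label{thm:main}
Let $\mu=f\,dx$ and $\nu=g\,dy$ be images. Suppose that they have a potential with the following properties.
\begin{enumerate}
\item[(H1)] $\Delta\varphi$-a.e.\ point is a Lebesgue point of $f$, and $\Delta\psi$-a.e.\ point is a Lebesgue point of $g$.
\item[(H2)] $A(x)$ is irrational for $\mu$-a.e.\ $x$. The singular part of each of $Df$, $Dg$, $D^2\varphi$, $D^2\psi$ has irrational direction almost everywhere with respect to its own total variation.
\end{enumerate}
Then, for every choice of offsets $o_h$,
\begin{multline*}
\lim_{h\to0}\frac{W_2^2(\mu_h,\nu_h)-W_2^2(\mu,\nu)}{h^2}\\
=\cE(\mu,\nu):=\frac m6-\frac1{12}\int f\,d\Delta\varphi-\frac1{12}\int g\,d\Delta\psi+\int w(A(x))\,d\mu(x).
\end{multline*}
\end{theorem}

The direction of the singular part of $D^2\varphi$ is the field $\xi$ of Theorem~\ref{thm:structure}. The Laplacians in the formula include their singular parts, so a tear in the optimal map contributes at order $h^2$.

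Hypothesis (H1) is automatic if $f$ and $g$ are continuous. It is also automatic if they lie in $W^{1,1}$, because their non-Lebesgue points then form $\mathcal H^{m-1}$-null sets, which derivatives of $BV$ functions do not charge. For images with sharp edges it holds, for example, when $\varphi,\psi\in W^{2,1}_{\mathrm{loc}}$. Hypothesis (H2) says that the grid is nonresonant. Proposition~\ref{prop:trans} shows that it cannot simply be dropped, and the next result shows that it is generic.

\begin{proposition}\label{prop:generic}
If $\mu\{x:A(x)\in\mathbb QI\}=0$, then (H2) holds for almost every orientation of the grid.
\end{proposition}

\begin{proof}
Rotating both images by $O\in SO(m)$ replaces $A$ by $OAO^T$ and each direction $\xi$ by $O\xi$. For fixed $\xi$, the vector $O\xi$ is irrational for a.e.\ $O$. For fixed nonscalar $A$ and $k\in\Z^m\setminus\{0\}$, the function $O\mapsto k\cdot OAO^Tk$ is real analytic and nonconstant, so it is an integer only on a null set. An irrational multiple of $I$ is irrational in every orientation. Apply Fubini's theorem.
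\end{proof}

\subsection{Multidimensional scaling}

\begin{theorem}\label{thm:wassmap}
Let $\mu^1,\dots,\mu^N$ be images satisfying the bounds of Theorem~\ref{thm:uniform}. Suppose that $W_2(\mu^i,\mu^j)=|\theta_i-\theta_j|$, where $\theta_i\in\R^d$, $\sum\theta_i=0$, and $\frac1N\sum\theta_i\theta_i^T\geq\lambda I$ with $\lambda>0$. Then the output of Wassmap satisfies
\[
\min_{O\in O(d)}\Big(\frac1N\sum_i|z_i-O\theta_i|^2\Big)^{1/2}\leq\frac{C(m,\rho,M)}{\sqrt\lambda}\,h^2 .
\]
If each pair with $i\neq j$ satisfies (H1) and (H2), then
\[
\mathbf Z\mathbf Z^T=\mathbf X\mathbf X^T+h^2(\mathbf E-\mathbf P\mathbf E\mathbf P)+o(h^2).
\]
Here $\mathbf X$ has rows $\theta_i$, $\mathbf P$ is the orthogonal projection onto $\ker\mathbf X^T$, and $\mathbf E=-\frac12\mathbf H(\cE_{ij})\mathbf H$, with $\cE_{ii}=0$ and $\cE_{ij}=\cE(\mu^i,\mu^j)$.
\end{theorem}

\begin{proof}
Double centering of the exact squared distances gives $\mathbf X\mathbf X^T$. By the choice of $\mathbf Z$ and Theorem~\ref{thm:uniform},
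\[
\|\mathbf Z\mathbf Z^T-\mathbf X\mathbf X^T\|_F\leq2\|\mathbf B_h-\mathbf X\mathbf X^T\|_F\leq CNh^2 .
\]
By \cite[Lemma 5.4]{Tu}, any two $N\times d$ matrices satisfy
\[
2(\sqrt2-1)\,\sigma_d(\mathbf X)^2\min_{O\in O(d)}\|\mathbf Z-\mathbf XO\|_F^2\leq\|\mathbf Z\mathbf Z^T-\mathbf X\mathbf X^T\|_F^2,
\]
where $\sigma_d$ is the smallest singular value. Since $\sigma_d(\mathbf X)^2\geq N\lambda$, the first claim follows.

For the second, Theorem~\ref{thm:main} gives $\mathbf B_h=\mathbf X\mathbf X^T+h^2\mathbf E+o(h^2)$. Near $\mathbf X\mathbf X^T$, step 3 is the nearest-point projection onto the smooth manifold of positive semidefinite matrices of rank $d$. Its derivative there is the projection onto the tangent space, which is $\mathbf E\mapsto\mathbf E-\mathbf P\mathbf E\mathbf P$.
\end{proof}

\section{Transport Between Lattices}\label{sec:lattice}

This section proves Theorem~\ref{thm:main}. Lemma~\ref{lem:quad} handles the first two terms of \eqref{eq:split}, so the task is to find the limit of $h^{-2}\cG(\mu_h,\nu_h)$.

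\subsection{From optimal plans to tiles}

We first show that the pixel-scale residual of an optimal plan becomes uniform modulo both lattices.

\begin{proposition}\label{prop:lower}
If $A(x)$ is irrational $\mu$-a.e., then $\liminf_{h\to0}h^{-2}\cG(\mu_h,\nu_h)\geq\int w(A)\,d\mu$.
\end{proposition}

\begin{proof}
Pass to a sequence along which $h^{-2}\cG(\mu_h,\nu_h)$ tends to its lower limit $\ell$, which we may assume finite. By gluing, choose random variables with $x\sim\mu$, $y\sim\nu$, $p=r_hx$, and $q=r_hy$ such that $(p,q)$ is an optimal coupling. Define
\[
z_h=\frac{q-T(x)-A(x)(p-x)}h,\qquad z_h'=\frac{p-S(y)-A(S(y))^{-1}(q-y)}h .
\]

\emph{Step 1: compactness.} The left side of \eqref{eq:blowup} is convex in $v'$, and its limit is coercive in $v'$. So after both sides are truncated at a level $L$, the convergence is uniform over $v\in\overline Q$ and $v'\in\R^m$. Dominated convergence gives
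\[
\limsup\E\big[c_{A(x)}(z_h)\wedge L\big]\leq\ell\qquad\text{for every }L .
\]
Thus $(z_h)$ is tight. Along a subsequence, $(x,z_h)$ converges in law to a measure $\mu(dx)\sigma_x(dz)$. The law of $x$ is fixed, so this convergence extends to bounded test functions that are measurable in $x$ and continuous in $z$. Hence
\[
\iint c_{A(x)}\,d\sigma_x\,d\mu\leq\ell .
\]
It remains to show that $\sigma_x$ is admissible for $w(A(x))$.

\emph{Step 2: the first lattice.} Fix $k\in\Z^m\setminus\{0\}$. Since $q/h\in\Z^m+o_h$, the variable $e^{2\pi ik\cdot z_h}$ is a function of $x$ alone, namely
\[
u_h(x)=\exp\Big(2\pi i\,k\cdot\Big[o_h-\frac{T(x)+A(x)(r_hx-x)}h\Big]\Big).
\]
Replace $x$ by $x+he_j$. The bounded vector $(r_hx-x)/h$ is unchanged, $(T(x+he_j)-T(x))/h\to A(x)e_j$ a.e., and $A(\cdot+he_j)\to A$ locally in $L_1$. Therefore
\[
u_h(x+he_j)-e^{-2\pi i(A(x)k)_j}u_h(x)\to0\quad\text{locally in measure.}
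\]
Every weak-$*$ limit $u$ of $u_h$ thus satisfies $u=e^{-2\pi i(Ak)_j}u$ for all $j$. As $A(x)k\notin\Z^m$, we get $u=0$ $\mu$-a.e. So $\E[\chi(x)e^{2\pi ik\cdot z_h}]\to0$ for every bounded measurable $\chi$. It follows that $\sigma_x$ is uniform modulo $\Z^m$ for $\mu$-a.e.\ $x$.

\emph{Step 3: the second lattice.} The inverse of an irrational matrix is irrational. Exchanging the images in Step 2 gives $\E[\chi(S(y))e^{2\pi ik\cdot z'_h}]\to0$. By Step 1, $(y-T(x))/h$ is tight. The expansion of $\partial\psi$ at $T(x)$ then gives
\[
h^{-1}\big[S(y)-x-A(x)^{-1}(y-T(x))\big]\to0\quad\text{in probability.}
\]
In particular $S(y)-x\to0$ in probability. Both $S(y)$ and $x$ have law $\mu$, so Lusin's theorem gives $A(S(y))^{-1}-A(x)^{-1}\to0$ in probability. Together these yield $z_h'+A(x)^{-1}z_h\to0$ in probability. Taking $\chi$ bounded and continuous, we conclude that $\widehat\sigma_x(A(x)^{-1}k)=0$ for $\mu$-a.e.\ $x$. Thus $\sigma_x$ is uniform modulo $A(x)\Z^m$.
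\end{proof}

\subsection{From tiles to plans}

Let $I_R=\{1,\dots,R\}^m$ and $Q_R=I_R+Q$. For $b\in\R^m$, let $r^b$ denote rounding to $\Z^m+b$. Let $\pi^0$ be the image of Lebesgue measure on $Q_R$ under $x\mapsto(r^0(x),r^b(Ax))$. Define
\[
w_R(A,b)=R^{-m}\min\Big\{\int c_A(q-Ap)\,d\pi:\ \pi\text{ has the marginals of }\pi^0\Big\},
\qquad w_R(A)=\sup_bw_R(A,b).
\]
The function $w_R(A,b)$ is continuous, so $w_R(A)$ is measurable. Testing with $\pi^0$ gives
\begin{equation}\label{eq:dom}
w_R(A)\leq C(m)\tr(A+A^{-1}).
\end{equation}

\begin{proposition}\label{prop:cell}
If $A$ is irrational, then $\limsup_{R\to\infty}w_R(A)\leq w(A)$.
\end{proposition}

A tile defines an exact coupling of the two infinite lattices. We cut this coupling off near the boundary and repair the marginals, using two elementary facts.

\emph{Equidistribution.} If $A$ is irrational and $F$ is continuous and $\Z^m$-periodic, then the average of $F(b-Ap)$ over a box in $\Z^m$ tends to $\int_QF$ as the shortest side tends to infinity, uniformly in $b$ and the box. For a character this is a geometric sum, and the general case follows by uniform approximation.

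\emph{Flows.} A function $e$ with zero sum on a box in $\Z^m$ with sides at most $n$ is the net outflow of a flow on the edges of the box that is bounded by $2n\|e\|_\infty$. To see this, average $e$ in one coordinate at a time and use partial sums as the flow in that direction.

\begin{proof}[Proof of Proposition~\ref{prop:cell}]
Fix $\eps>0$. Symmetrize a minimizer $\sigma$ under $z\mapsto-z$ and convolve it with a narrow, even, smooth mollifier of compact support. This gives an even density $\kappa$ with $\int c_A\kappa\leq w(A)+\eps$ and
\begin{equation}\label{eq:tile}
\sum_{n\in\Z^m}\kappa(z+n)=1,\qquad\sum_{n\in\Z^m}\kappa(z+An)=\frac1{\det A}\qquad\text{for all }z .
\end{equation}
If $F$ is continuous with at most quadratic growth, the periodization of $F\kappa$ over either lattice is continuous and bounded. This follows from dominated convergence, since $\sigma$ has a finite second moment. The function $\kappa_0(z)=|\{v\in Q:Av-z\in Q\}|$ is continuous, even, and compactly supported. It also satisfies \eqref{eq:tile}, and $\pi^0(p,q)=\kappa_0(q-Ap)$ for $p\in I_R$ and $q\in\Z^m+b$.

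Choose $\chi\in C_c^\infty((0,1)^m)$ with $0\leq\chi\leq1$ and $\int\chi\geq1-\eps$, and put $\chi_q=\chi(A^{-1}q/R)$. All estimates below are uniform in $b$. If $\chi_q>0$, then $|q-Ap|\geq cR$ for every $p\in\Z^m\setminus I_R$. For such $q$ and large $R$, column $q$ of $\pi^0$ has mass $1/\det A$, and
\[
\tau_q:=\det A\sum_{p\in\Z^m\setminus I_R}\kappa(q-Ap)=O(R^{-2}).
\]
For $p\in I_R$, define
\[
\pi'(p,q)=\chi_q\,\kappa(q-Ap)+(1-\chi_q+\chi_q\tau_q)\,\kappa_0(q-Ap).
\]
This is nonnegative and has the same column sums as $\pi^0$. By equidistribution, the first summand costs at most $R^m(\int c_A\kappa+o(1))$. The second has mass at most $R^m(\eps+o(1))$, and $c_A$ is bounded on the support of $\kappa_0$. Hence
\begin{equation}\label{eq:cost}
R^{-m}\int c_A(q-Ap)\,d\pi'\leq w(A)+C(A)\eps+o(1).
\end{equation}

Write the row sums of $\pi'$ as $1+e(p)$, so that $\sum_pe(p)=0$. Expanding $\chi$ at $p/R$ and using \eqref{eq:tile} gives
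\[
e(p)=R^{-1}\nabla\chi(p/R)\cdot A^{-1}J(b-Ap)+O(R^{-2}),\qquad J(z)=\sum_{n\in\Z^m}(z+n)(\kappa-\kappa_0)(z+n).
\]
The function $J$ is continuous and periodic. It has mean zero because $\kappa$ and $\kappa_0$ are even.

Partition $I_R$ into boxes with sides comparable to $\sqrt R$, and let $\bar e$ be the average of $e$ on each box. Then $\|e\|_\infty=O(1/R)$, and equidistribution gives $\|\bar e\|_\infty=o(1/R)$. Apply the fact about flows to $e-\bar e$ on each small box and to $\bar e$ on $I_R$. We find that $e$ is the net outflow of a flow $j$ with $\|j\|_\infty=o(1)$.

For each edge carrying flow $j>0$ from $p$ to $p'$, move the fraction $j/(1+e(p))$ of row $p$ of $\pi'$ to row $p'$. For large $R$, the fractions leaving each row sum to less than one. The resulting plan has exactly the marginals of $\pi^0$. Since $c_A(q-Ap')\leq2c_A(q-Ap)+C(A)$, its cost exceeds that of $\pi'$ by $o(R^m)$. Combine this with \eqref{eq:cost} and let $\eps\to0$.
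\end{proof}

\subsection{Rounding near singularities}

Rounding $x$ to $r_hx$ carries mass across the tears of $T$, at a cost of order $h^2$ in the gap. We show that this cost can be avoided when the tear has irrational direction, by letting mass travel several pixels along the tear. Write $\Delta_\xi^\perp=\Delta-\partial_\xi^2$.

\begin{lemma}\label{lem:block}
Let $\xi$ be an irrational unit vector and $\eps>0$. There are an integer $R$ and a constant $\Gamma$ with the following property. For every convex $u$ on $\R^m$ and every measurable $F:Q_R\to[0,M]$ with mean $\bar F$, some coupling $\gamma$ of $F\,dx$ and $r^0_\#(F\,dx)$ satisfies
\[
\int\beta_u(p,x)\,d\gamma\leq\big(M\eps+\Gamma\avg_{Q_R}|F-\bar F|\big)\,\Delta u(3Q_R)+M\Gamma\,\Delta^\perp_\xi u(3Q_R).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: counting lattice points.} After permuting coordinates and possibly replacing $\xi$ by $-\xi$, write $\xi=(\xi',\xi_m)$ with $\xi_m=\max_i|\xi_i|$. Some ratio $\xi_j/\xi_m$ is irrational. We claim that
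\[
d_R:=\sup_t\Big|\#\{p\in I_R:\xi\cdot p\leq t\}-|\{x\in Q_R:\xi\cdot x\leq t\}|\Big|=o(R^{m-1}).
\]
For $n\in\{1,\dots,R\}^{m-1}$, put $\tau=(t-\xi'\cdot n)/\xi_m$, and let $\{\tau\}$ be its fractional part. The column of pixels over $n$ contributes $\frac12-\{\tau\}$ to the difference if $m\leq\tau\leq R-m$. It contributes zero if $\tau\notin[-m,R+m]$, and $O(1)$ otherwise. As $n_j$ varies, $\tau$ runs through an arithmetic progression with a fixed irrational step. So the last case occurs $O(1)$ times on each such line. By Weyl's theorem, the other terms on the line sum to $o(R)$, uniformly in the starting point. This proves the claim. Fix $R$ with $\sqrt m\,C_0R^{1-m}d_R\leq\eps/2$.

\emph{Step 2: functions of $\xi\cdot x$.} Order $I_R$ by $\xi\cdot p$. Cut $Q_R$ into successive slabs $E_p$ of volume one, perpendicular to $\xi$, in the same order. Put
\[
\Phi(u)=\sum_p\int_{E_p}\beta_u(p,x)\,dx .
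\]
This functional is linear and vanishes on affine functions. Monotone rearrangement on the line minimizes the largest displacement, so comparison with rounding gives $|\xi\cdot(p-x)|\leq\sqrt m$ on $E_p$.

For $u(x)=(\xi\cdot x-t)_+$, the integrand vanishes a.e.\ unless exactly one of $\xi\cdot x$ and $\xi\cdot p$ is at most $t$. By monotonicity such pairs have mass at most $d_R$, so $\Phi(u)\leq\sqrt m\,d_R$. Now suppose that $u$ is an affine function plus $\zeta(\xi\cdot x)$ on $2Q_R$, with $\zeta$ convex. Integrating the last bound against $\zeta''(dt)$ gives
\begin{equation}\label{eq:ridge}
\Phi(u)\leq\sqrt m\,d_R\,\diam\partial u(2Q_R).
\end{equation}

\emph{Step 3: general $u$.} We claim that for some $\Gamma$, all convex $u$ satisfy
\[
\Phi(u)\leq\eps\,\Delta u(3Q_R)+\Gamma\,\Delta_\xi^\perp u(3Q_R).
\]
Otherwise there are $u_n$ with $\Delta u_n(3Q_R)=1$ and $\Phi(u_n)>\eps+n\Delta_\xi^\perp u_n(3Q_R)$. By Lemma~\ref{lem:osc}, after subtracting affine functions, a subsequence converges uniformly on $2Q_R$ to a convex $u$ with $\diam\partial u(2Q_R)\leq C_0R^{1-m}$. The gradients converge boundedly a.e., so $\Phi(u_n)\to\Phi(u)$. Hence $\Phi(u)\geq\eps$ and $\Delta_\xi^\perp u=0$ on $2Q_R$. Since $D^2u$ is positive semidefinite, it annihilates $\xi^\perp$. So \eqref{eq:ridge} applies and gives $\Phi(u)\leq\eps/2$, a contradiction.

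\emph{Step 4: general $F$.} Send to $p$ the multiple of $F\mathbf 1_{E_p}dx$ that has mass $\min(\int_{E_p}F,\int_{p+Q}F)$. This costs at most $M\Phi(u)$ in total. Because $|E_p|=|Q|$, the mass left over is at most $2\int_{Q_R}|F-\bar F|$. Couple it arbitrarily, bound $\beta_u$ by Lemma~\ref{lem:osc}, and enlarge $\Gamma$.
\end{proof}

\begin{proposition}\label{prop:round}
Assume (H1) and (H2), let $\eps>0$, and let $h\to0$ along a sequence. There are a constant $L$ and, for small $h$, couplings $(x,p)$ of $\mu$ and $\mu_h$ such that
\[
|p-x|\leq Lh,\qquad\Prob(p\neq r_hx)\to0,\qquad h^{-2}\beta_\varphi(p,x)\leq U_h+V_h .
\]
Here $U_h,V_h\geq0$, the family $(U_h)$ is uniformly integrable, and $\limsup\E V_h\leq\eps$.
\end{proposition}

\begin{proof}
It suffices to prove $\limsup\E V_h\leq C\eps$ with $C$ independent of $\eps$. Let $\Omega$ be a closed ball containing a neighborhood of the support of $\mu$, and let $M=\|f\|_\infty$.

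Lemma~\ref{lem:block} assigns a constant $\Gamma$ to each irrational $\xi_0$, and hence an open neighborhood $\{\xi:\Gamma(1-(\xi\cdot\xi_0)^2)<\eps\}$ of $\xi_0$. Countably many of these cover the irrational directions. By (H2) and inner regularity, there are finitely many disjoint compact Lebesgue-null sets $K_j\subset\Omega$, and irrational directions $\xi_j$ with constants $R_j,\Gamma_j$, such that
\begin{equation}\label{eq:K}
\Delta^s\varphi\Big(\Omega\setminus\bigcup_jK_j\Big)<\eps,\qquad\Gamma_j\,\Delta^\perp_{\xi_j}\varphi(K_j)\leq\eps\,\Delta\varphi(K_j).
\end{equation}

For each $j$, tile $\R^m$ by cubes of $R_j^m$ pixels, and select the cubes $B$ for which $3B$ meets $K_j$. For small $h$ all selected cubes are disjoint, and their total volume tends to zero. On each of them use the rescaled coupling of Lemma~\ref{lem:block}. Elsewhere put $p=r_hx$. The first two assertions follow.

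For a cube $B$ selected for $K_j$, rescaling gives
\[
\E\big[h^{-2}\beta_\varphi(p,x);\,x\in B\big]\leq\big(M\eps+\Gamma_j\avg_B|f-\avg_Bf|\big)\Delta\varphi(3B)+M\Gamma_j\,\Delta^\perp_{\xi_j}\varphi(3B).
\]
The cubes $3B$ overlap at most $3^m$ times and lie in a neighborhood of $K_j$ that shrinks to $K_j$. The terms containing the oscillation of $f$ sum to at most a constant times
\[
\int\avg_{\Ball(z,C_jh)}|f-f(z)|\;d\Delta\varphi(z),
\]
taken over a fixed bounded set. This tends to zero by (H1). By \eqref{eq:K}, the remaining terms, summed over $B$ and $j$, have upper limit at most $2\cdot3^mM\eps\,\Delta\varphi(\Omega)$. On the selected cubes we take $U_h=0$ and $V_h=h^{-2}\beta_\varphi(p,x)$.

If a pixel $B$ lies in no selected cube, then $3B$ misses every $K_j$. On such a pixel, Lemma~\ref{lem:osc} allows us to take
\[
U_h=C\avg_{3B}\tr A,\qquad V_h=Ch^{-m}\Delta^s\varphi(3B).
\]
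The family $(U_h)$ is uniformly integrable, because $\tr A$ is locally integrable and $f$ is bounded. By \eqref{eq:K}, these pixels contribute at most $CM\eps$ to $\E V_h$.
\end{proof}

\subsection{Transferring the lattice computation to arbitrary images}

\begin{proposition}\label{prop:upper}
Under (H1) and (H2), $\limsup_{h\to0}h^{-2}\cG(\mu_h,\nu_h)\leq\int w(A)\,d\mu$.
\end{proposition}

\begin{proof}
Work along a sequence that realizes the upper limit, and fix $\eps>0$. Let $x\sim\mu$ and $y=T(x)$. Generate $p$ from $x$ and $q$ from $y$ by Proposition~\ref{prop:round}, applied to each image. Since $\varphi(x)+\psi(y)=x\cdot y$,
\[
G(p,q)=2\beta_\varphi(p,x)+2\beta_\psi(q,y)-2(p-x)\cdot(q-y).
\]
The last term is $O(h^2)$ uniformly. Hence $h^{-2}G(p,q)\leq U_h+V_h$, with new nonnegative variables such that $(U_h)$ is uniformly integrable and $\limsup\E V_h\leq4\eps$.

We now improve this coupling locally. Fix $R$, tile $\R^m$ by cubes of $R^m$ pixels, and let $B_h(x)$ be the cube containing $x$. Let $\alpha_B$ and $\alpha_B'$ be the laws of $p$ and $q$ given $x\in B$. Set
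\[
Y_h(x)=h^{-2}\cG\big(\alpha_{B_h(x)},\alpha'_{B_h(x)}\big).
\]
Adding optimal plans over the cubes gives $h^{-2}\cG(\mu_h,\nu_h)\leq\E Y_h$. Also $Y_h\leq\bar U_h+\bar V_h$, where bars denote conditional expectation given the cube. The family $(\bar U_h)$ is uniformly integrable.

We claim that, along a subsequence,
\begin{equation}\label{eq:claim}
\limsup Y_h(x_0)\leq w_R(A(x_0))\quad\text{for $\mu$-a.e.\ }x_0 .
\end{equation}
Choose the subsequence so that for $\mu$-a.e.\ $x_0$, the probability that $(p,q)\neq(r_hx,r_hy)$ given $x\in B_h(x_0)$ tends to zero. Fix such an $x_0$. We may assume that it is a Lebesgue point of $f$ with $f(x_0)>0$, and that the expansions of Theorem~\ref{thm:structure} hold there. Put $A_0=A(x_0)$, write $B_h(x_0)=x_h+hQ_R$, and let $y_h=T(x_0)+A_0(x_h-x_0)$. Rescale by
\[
x'=\frac{x-x_h}h,\qquad p'=\frac{p-x_h}h,\qquad y'=\frac{y-y_h}h,\qquad q'=\frac{q-y_h}h .
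\]
The grid becomes $\Z^m$ for $p'$ and $\Z^m+b_h$ for $q'$, with $b_h\in Q$. Consider any further subsequence along which $b_h\to b$.

Given $x\in B_h(x_0)$, the law of $x'$ tends in total variation to the uniform law on $Q_R$, and $y'=A_0x'+o(1)$ uniformly. So the law of $(p',q')$ tends weakly to $R^{-m}\pi^0$, with uniformly bounded supports. By \eqref{eq:blowup}, the rescaled cost $h^{-2}G$ tends to $c_{A_0}(q'-A_0p')$ uniformly on bounded sets. Optimal costs are continuous under these convergences, so $Y_h(x_0)\to w_R(A_0,b)$. This proves \eqref{eq:claim}.

We have $Y_h\leq(Y_h\wedge\bar U_h)+\bar V_h$, and the first summand is uniformly integrable. Hence
\[
\limsup\E Y_h\leq\int w_R(A)\,d\mu+4\eps .
\]
Let $\eps\to0$. The right side of \eqref{eq:dom} is $\mu$-integrable, because
\[
\int\tr(A+A^{-1})\,d\mu\leq\|f\|_\infty\,\Delta\varphi(\operatorname{supp}\mu)+\|g\|_\infty\,\Delta\psi(\operatorname{supp}\nu).
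\]
Letting $R\to\infty$, we conclude by Proposition~\ref{prop:cell} and the reverse Fatou lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:saw}(i) to $f$, $g$, and the components of $T$ and $S$. By (H2), the measures $Df$, $Dg$, $\Delta\varphi$, and $\Delta\psi$ are transverse. Lemma~\ref{lem:quad}(ii), with $u=|x|^2$ and with $u=\varphi$, gives
\[
h^{-2}\int(|x|^2-2\varphi)\,d(\mu_h-\mu)\to\frac m{12}-\frac1{12}\int f\,d\Delta\varphi,
\]
and likewise for $\nu$. By Propositions~\ref{prop:lower} and~\ref{prop:upper}, $h^{-2}\cG(\mu_h,\nu_h)\to\int w(A)\,d\mu$. Insert these limits in \eqref{eq:split}.
\end{proof}

\begin{remark}
Since the two bounds agree, the measure $\sigma_x$ in Proposition~\ref{prop:lower} attains $w(A(x))$ for $\mu$-a.e.\ $x$. Thus optimal tiles also describe the discrete optimal plan at the scale of a pixel.
\end{remark}

\section{Examples}\label{sec:examples}

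We first record what is needed to evaluate $w$. For a lattice $\Lambda$, let $V(\Lambda)$ be the mean squared distance to $\Lambda$ from a uniform point of $\R^m/\Lambda$.

\begin{proposition}\label{prop:w}
Let $\Lambda=A^{1/2}\Z^m$ and $\Lambda^*=A^{-1/2}\Z^m$.
\begin{enumerate}
\item[(i)] $\max(V(\Lambda),V(\Lambda^*))\leq w(A)\leq V(\Lambda)+V(\Lambda^*)\leq\frac1{12}\tr(A+A^{-1})$. The last inequality is strict unless $A$ is diagonal.
\item[(ii)] $w(U^TAU)=w(A)$ for every $U\in GL_m(\Z)$.
\item[(iii)] If $A$ is diagonal with irrational diagonal entries, then $w(A)=\frac1{12}\tr(A+A^{-1})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For the lower bound, use $|Z|\geq\operatorname{dist}(Z,\Lambda)$ and the same inequality for $\Lambda^*$. For the upper bound, let $Z$ be the sum of independent uniform points of the two Voronoi cells. Next, $V(\Lambda)\leq\int_Qv\cdot Av\,dv=\frac1{12}\tr A$. Equality requires $v\cdot Av\leq(v-e_i)\cdot A(v-e_i)$ on $\overline Q$. Taking $v=(e_i\pm e_j)/2$ then gives $A_{ij}=0$ for $i\neq j$. The same argument applies to $\Lambda^*$.

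(ii) The lattice $(U^TAU)^{1/2}\Z^m$ is an orthogonal image of $A^{1/2}U\Z^m=\Lambda$.

(iii) The plan $\pi^0$ is monotone in each coordinate, so it is optimal for $w_R(A,b)$. By equidistribution, $w_R(A,b)\to\int c_A\kappa_0=\frac1{12}\tr(A+A^{-1})$. Combine Proposition~\ref{prop:cell} with (i).
\end{proof}

\subsection{Translation manifolds}

Translations have $A=I$, which is resonant. They can be solved directly.

\begin{proposition}\label{prop:trans}
Let $\mu$ be an image with $Df$ transverse, and let $\nu=\mu(\cdot-t)$. Then
\[
W_2^2(\mu_h,\nu_h)=|t|^2+h^2\sum_{i=1}^m\{t_i/h\}\big(1-\{t_i/h\}\big)+o(h^2).
\]
In particular, the limit in Theorem~\ref{thm:main} does not exist if $t\neq0$.
\end{proposition}

\begin{proof}
Let $\ell(s)=s^2+h^2\{s/h\}(1-\{s/h\})$, the piecewise linear interpolant of $s^2$ on $h\Z$. Let $\delta$ be the mean of $\nu_h$ minus the mean of $\mu_h$. By Jensen's inequality, every coupling costs at least $\sum_i\ell(\delta_i)$. The coupling $(r_hx,r_h(x+t))$ attains this bound, because each coordinate of its displacement takes at most two adjacent values in $h\Z$. Finally, $\delta=t+o(h^2)$ by Lemma~\ref{lem:saw}(ii).
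\end{proof}

\subsection{Dilation manifolds}

Suppose that $D^sf$ has irrational direction almost everywhere, as it does for the disks and ellipses in \cite{HHK}. Let $\nu$ be the image of $\mu$ under $x\mapsto Ax+t$, where $A$ is symmetric, positive definite, and irrational. Theorem~\ref{thm:main} applies with a quadratic potential and gives
\begin{equation}\label{eq:affine}
\cE(\mu,\nu)=\frac m6-\frac1{12}\tr(A+A^{-1})+w(A).
\end{equation}
By Proposition~\ref{prop:w}, $\cE\leq m/6$, with equality exactly when $A$ is diagonal. So for almost every finite sample of dilations along the coordinate axes, all off-diagonal entries of $\mathbf W_h$ have the same leading bias $mh^2/6$. Subtracting it improves the recovery error to $o(h^2)$.

\subsection{Rotating the grid}

Let $\mu$ be uniform on the unit disk, let $c>0$ be transcendental, and take
\[
A=c\begin{pmatrix}2&1\\1&1\end{pmatrix}=U^T(cI)U,\qquad U=\begin{pmatrix}1&0\\1&1\end{pmatrix}.
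\]
Proposition~\ref{prop:w} gives $w(A)=(c+c^{-1})/6$. By \eqref{eq:affine},
\[
\cE=\frac13-\frac{c+c^{-1}}{12},
\]
which is negative for $c>2+\sqrt3$. If the same disk and ellipse are recorded on a grid aligned with the axes of the ellipse, then $\cE=\frac13$. The orientation of the camera thus decides whether the distance is overestimated or underestimated.

\section{Computational aspects}\label{sec:comp}

\subsection{Point sampling}

The experiments in \cite{HHK} evaluate a density at the grid points and normalize, which gives $P_hf=\sum_pf(p)\delta_p/\sum_pf(p)$. For smooth densities this removes the Sheppard terms and leaves only the tiling term.

\begin{corollary}\label{cor:point}
If $f,g\in C_c^2(\R^m)$ and (H2) holds, then
\[
W_2^2(P_hf,P_hg)=W_2^2(\mu,\nu)+h^2\int w(A)\,d\mu+o(h^2).
\]
The coefficient of $h^2$ is strictly positive.
\end{corollary}

\begin{proof}
Uniformly in $p$, we have $\mu_h(\{p\})=h^m(f(p)+\frac{h^2}{24}\Delta f(p)+o(h^2))$. Summing gives $h^m\sum_pf(p)=1+o(h^2)$. So $h^{-2}(P_hf-\mu_h)$ has bounded total variation and tends weakly to $-\frac1{24}\Delta f\,dx$. The same holds for $g$.

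By \eqref{eq:dual}, $W_2^2(P_hf,P_hg)-W_2^2(\mu_h,\nu_h)$ lies between the values of
\[
\int(|x|^2-2u)\,d(P_hf-\mu_h)+\int(|y|^2-2v)\,d(P_hg-\nu_h)
\]
at optimal pairs $(u,v)$ for the two discrete problems. Normalize by $u(0)=0$. Along subsequences, these pairs converge locally uniformly to optimal pairs for $(\mu,\nu)$. Any such limit has $\nabla u=T$ $\mu$-a.e. Since $\nabla f=0$ where $f=0$, we get $\int u\,\Delta f=-\int T\cdot\nabla f=\int f\,d\Delta\varphi$, and similarly for $v$. The difference, divided by $h^2$, therefore tends to
\[
-\frac m6+\frac1{12}\int f\,d\Delta\varphi+\frac1{12}\int g\,d\Delta\psi .
\]
Add this to $\cE(\mu,\nu)$. Positivity follows from Proposition~\ref{prop:w}(i).
\end{proof}

\subsection{Extrapolation}

The limit in Theorem~\ref{thm:main} does not depend on the offsets, so one can use it without computing $w$. Merging blocks of $2^m$ pixels produces $\mu_{2h}$ from $\mu_h$. Under (H1) and (H2),
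\[
\tfrac43W_2^2(\mu_h,\nu_h)-\tfrac13W_2^2(\mu_{2h},\nu_{2h})=W_2^2(\mu,\nu)+o(h^2).
\]
One smaller linear program per pair thus removes the leading error, even when the optimal map is discontinuous.

\section{Conclusion and Future Outlook}

We have shown that pixelation perturbs squared Wasserstein distances, and Wassmap embeddings of Euclidean image manifolds, only at second order in the pixel width. On nonresonant grids, under (H1), the coefficient is a Sheppard correction plus the cost of tiling with a lattice and its dual.

Several questions remain. We have no rate for the $o(h^2)$ remainder, and we expect any rate to depend on Diophantine properties of $A$. We know $w$ exactly for the matrices covered by Proposition~\ref{prop:w}(ii) and (iii), but only within a factor of two in general. The exact formula does not cover tears that run along an edge of an image, or resonant pairs other than translations, although Theorem~\ref{thm:uniform} still applies to them. Finally, the imaging model of \cite{HHK} includes additive noise, which we have not treated.

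\end{document}
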